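# The Sample Complexity of Fine-tuning with Momentum: A Strict Hierarchy and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many target examples momentum can save in one-pass fine-tuning of a linear model with Gaussian features. Suppose the feature eigenvalues are at most $\Lambda_1\ge\Lambda_2\ge\cdots$, the pretrained weights lie within distance $r$ of the target weights, and the desired excess risk is $\varepsilon$. First, we find the sample complexity of optimally tuned heavy ball, Nesterov and Quasi-Hyperbolic Momentum (QHM), up to one logarithmic factor, for every spectrum satisfying a mild tail condition. Second, we find the limit of all linear momentum schemes, with arbitrary memory, schedules, batch sizes and averaging. Apart from the unavoidable cost of label noise, it is $\sum_i\sqrt{r^2\Lambda_i/\varepsilon}$ up to logarithms, summed over the directions that must be learned. A scheme with logarithmically many buffers and constant hyperparameters attains it. Third, we locate the task distances at which each optimizer stops being statistically optimal. For $\Lambda_i=i^{-2}$ and noiseless labels, heavy ball, Nesterov, QHM and the best scheme need about $(r^2/\varepsilon)^e$ examples with $e=1,\ 3/4,\ 2/3$ and $1/2$, respectively.

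## CCS CONCEPTS

• **Theory of computation** → **Sample complexity and generalization bounds**.

## KEYWORDS

Fine-tuning; Momentum; Least Squares; Lower Bounds

## 1 INTRODUCTION

Fine-tuning a pretrained model requires a learning rate, a batch size and a form of momentum. Li et al. [3] observed that the best choice depends on the source and target tasks. Removing momentum helps when the tasks are close, and distant tasks call for a larger effective learning rate.

Sun, Huai, Jha and Zhang [1] sought a common theory of these choices through QHM [2]. This family includes stochastic gradient descent (SGD), stochastic heavy ball (SHB) and Nesterov's accelerated gradient (NAG). They inserted a small-step expansion of the stationary covariance into a PAC-Bayes bound. From it they argued that NAG generalizes better than SHB at high momentum, and that a suitable QHM improves on the default setting.

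A comparison of upper bounds does not show that one optimizer needs fewer examples than another. Also, the task distance and the momentum parameters enter their divergence through separate additive terms, so the recommended momentum cannot depend on the distance. Two questions remain. *Once everything is tuned, how many examples does each form of momentum need at a given task distance? How much better could any form of momentum be?*

We answer both for one-pass least squares, the standard model of fine-tuning a linear head or a linearized network. Our contributions are the following.

- We prove upper and lower bounds for SGD, SHB, NAG and QHM that match up to one logarithm. The lower bounds cover every convergent constant tuning and every batch size. On summable power-law spectra, SHB has the same exponent as SGD, NAG is polynomially better, and QHM is polynomially better again.
- We prove a square-root law for all linear momentum schemes. The lower bound allows arbitrary time-varying coefficients and assumes no stability. The matching algorithm has constant hyperparameters. For eigenvalues $i^{-a}$ and noiseless labels, its risk after $n$ examples is $\tilde O(r^2n^{-\min\{2,a\}})$. The best earlier exponent that we know of is $2-1/a$ [12, 13].
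- We derive tuning rules that depend on the task distance. In particular, a more than constant gain over SGD requires both QHM momentum parameters to tend to one.

Section 2 defines the model. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 derives the guidelines, and Section 6 discusses related work. The proofs are in the Appendix (Section 8).

## 2 BACKGROUND

### 2.1 Fine-tuning on a Transferred Representation

A target example consists of features $x\sim\mathcal N(0,H)$ in $\mathbb R^d$ and a label $y=\langle\theta^*,x\rangle+\mathcal N(0,\sigma^2)$, with independent noise. The excess risk of $\theta$ is
$$\|\theta-\theta^*\|_H^2=(\theta-\theta^*)^TH(\theta-\theta^*).$$
Training starts from pretrained weights $\theta_S$. Learning from scratch is the case $\theta_S=0$.

Fix $\sigma\ge0$, a distance $r$, and an envelope $\Lambda_1\ge\dots\ge\Lambda_d>0$. A *task* is a pair $(H,\theta^*)$ such that $\|\theta^*-\theta_S\|\le r$ and the ordered eigenvalues of $H$ satisfy $0\le h_i\le\Lambda_i$. An algorithm *reaches accuracy* $\varepsilon$ if its expected excess risk is at most $\varepsilon$ on every task. Its hyperparameters may depend on $(\Lambda,r,\sigma,\varepsilon)$. Write
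$$\lambda=\frac{\varepsilon}{r^2},\qquad \kappa_i=\frac{\Lambda_i}{\lambda},\qquad \kappa=\kappa_1,\qquad k=\#\{i:\kappa_i\ge8\},\qquad D=\sum_i\min\{1,\kappa_i\}^2 .$$
Thus $k$ counts the directions that must be learned. We assume $k\ge1$ throughout. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Assumption 1 (Regular Tail).** *$D\le c_0k$.*

For $\Lambda_i=i^{-a}$ with $a>1/2$, this holds with $c_0$ depending only on $a$. We use the assumption only to compare the upper and lower bounds.

### 2.2 Momentum and Its Variants

At step $t$, let $\hat g_t$ be the average of $x(\langle\theta_t,x\rangle-y)$ over $b$ fresh examples, plus $\varphi(\theta_t-\theta_S)$. The last term is the gradient of a penalty on the distance to the pretrained weights [1, 4]. In the convention of [2], QHM starts from $\theta_0=\theta_S$, $v_0=0$ and runs
$$v_{t+1}=\beta v_t+(1-\beta)\hat g_t,\qquad \theta_{t+1}=\theta_t-\alpha[(1-\nu)\hat g_t+\nu v_{t+1}],\tag{1}$$
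with $\alpha>0$, $\beta\in[0,1)$ and $\nu\in[0,1]$. SGD is $\nu=0$, SHB is $\nu=1$, and NAG is $\nu=\beta$. After $T$ steps, which use $n=bT$ examples, the output is any fixed convex combination of the iterates.

**Definition 1 (Convergent Tuning).** *A constant tuning $(\alpha,\beta,\nu,b,\varphi)$ is convergent if $0\le\varphi\le4\lambda$ and $\sup_{t\ge0}\mathbb E\|\theta_t-\theta^*\|_H^2<\infty$ on every task.*

With $\varphi>4\lambda$, the penalized minimizer itself has excess risk above $\varepsilon$ on a task with the single eigenvalue $4\lambda$.

**Definition 2 (Linear Momentum Scheme).** *A linear scheme on $n$ examples is given by real numbers $w_{t,l}$ that do not depend on the data. It computes*
$$\theta_t=\theta_S-\sum_{l=0}^{t-1}w_{t,l}\,x_l(\langle\theta_l,x_l\rangle-y_l),\qquad 0\le t\le n,\tag{2}$$
*and outputs $\theta_n$. We call this class LIN.*

LIN includes any number of buffers, all schedules of learning rate and momentum, restarts, the distance penalty, and any averaging or extrapolation. Mini-batches are obtained by repeating a query point.

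For $\mathcal A\in\{\mathrm{SGD,SHB,NAG,QHM}\}$, let $n_{\mathcal A}$ be the least $n$ with which a convergent tuning of $\mathcal A$ reaches accuracy $\varepsilon$. Let $n_{\rm LIN}$ be the least $n$ over all linear schemes. These numbers are governed by four spectral sums:
$$\begin{aligned}
N_{\rm SGD}=N_{\rm SHB}&=\sum_{i\le k}\kappa_i, & N_{\rm NAG}&=\sum_{i\le k}\min\{\kappa_i,\sqrt\kappa\},\\
N_{\rm QHM}&=\min_{1\le\rho\le\kappa}\sum_{i\le k}\Big(\frac{\kappa_i}{\rho}+\min\{\kappa_i,\rho\}\Big), & N_{\rm LIN}&=\sum_{i\le k}\sqrt{\kappa_i}.
\end{aligned}\tag{3}$$

## 3 CONVERGENCE OF MOMENTUM WITH SEVERAL TIME SCALES

### 3.1 The Scheme

All our upper bounds come from one family. Choose a time constant $\tau\ge1$, a number of buffers $J\ge0$, and $\rho_1,\dots,\rho_J\in[1,\tau]$. Set
$$\gamma_j=\rho_j/\tau,\qquad \alpha=1/(\lambda\tau),\qquad \varphi=\lambda .$$
Starting from $\theta_0=\theta_S$ and zero buffers, run
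$$\theta_{t+1}-\theta_t=\frac{\frac1J\sum_j\rho_jv_t^j-\alpha\hat g_t}{1+\frac1J\sum_j\rho_j},\qquad v^j_{t+1}=(1-\gamma_j)v^j_t+\gamma_j(\theta_{t+1}-\theta_t).\tag{4}$$
For $J=0$ the sums are omitted, and (4) is SGD.

**Remark 3.1 (Connection to QHM).** For $J=1$, the scheme is QHM with
$$\beta=1-\frac{\gamma_1}{1+\rho_1},\qquad \nu\beta=\frac{\rho_1}{1+\rho_1}.$$
This follows by comparing the transfer functions (8) and (14) below. It is NAG when $\beta^2=\rho_1/(1+\rho_1)$ and $\tau=(1+\beta)\rho_1$.

### 3.2 Upper Bounds

**Theorem 1.** *For every envelope and each $\mathcal A\in\{\mathrm{SGD,SHB,NAG,QHM}\}$,*
$$n_{\mathcal A}\le C\Big[(N_{\mathcal A}+D)\ln\kappa+\frac{\sigma^2D}{\varepsilon}\Big].$$
*Moreover, scheme (4) with $J=\lceil\log_4(1+\kappa)\rceil$ and $\rho_j=2^j$ gives*
$$n_{\rm LIN}\le C\Big[N_{\rm LIN}\ln^2\kappa+D\ln\kappa+\frac{\sigma^2D}{\varepsilon}\Big],$$
*using $O(\sqrt\kappa\ln^2\kappa)$ mini-batch steps. In every case the hyperparameters are constant, and the output is the average of the second half of the iterates.*

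**Remark 3.2 (Role of the Buffers).** Gradient noise grows with the current risk and feeds back into it. A direction of relative curvature $s$ adds a cost $\psi(s)$ to the number of examples needed to control this feedback. For SGD, $\psi(s)=s$. A buffer with parameter $\rho$ lowers the cost to order $\sqrt s$, but only for $s$ near $\rho^2$. QHM can place this scale freely, while NAG must place it at the top of the spectrum or beyond. Geometrically spaced buffers cover all scales.

## 4 GENERALIZATION LIMITS OF MOMENTUM IN FINE-TUNING

We first record what no estimator can avoid.

**Lemma 1.** *Any estimator that reaches accuracy $\varepsilon$ uses at least $k(1+\sigma^2/\varepsilon)/18$ examples.*

The next theorem shows that the first four spectral costs in (3) are necessary.

**Theorem 2.** *For every envelope and each $\mathcal A\in\{\mathrm{SGD,SHB,NAG,QHM}\}$, we have $n_{\mathcal A}\ge cN_{\mathcal A}$. Moreover, every convergent QHM tuning that reaches accuracy $\varepsilon$ with $n$ examples satisfies*
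$$\frac{\alpha}{b}\ge\frac{r^2}{16\,\varepsilon n},\qquad n\ge\frac{1-\nu\beta}{288}\,N_{\rm SGD}.\tag{5}$$

Our main lower bound covers all linear schemes, including those whose iterates are temporarily enormous.

**Theorem 3.** *For every envelope,*
$$n_{\rm LIN}\ \ge\ \frac17\max_{j\le k}\,j\sqrt{\kappa_j}\ \ge\ \frac{N_{\rm LIN}}{14\ln\kappa}.$$

**Remark 4.1 (Idea of the Proof).** The mean error of a linear scheme is a polynomial in $H$ of degree $n$. The classical polynomial argument therefore gives only $n\ge c\sqrt\kappa$. We show that a small mean-square error on a $j$-dimensional task limits the growth of this polynomial in the complex plane. It then behaves like a polynomial of degree $O(n/j)$.

**Remark 4.2 (Flat Envelope).** For $\Lambda_1=\dots=\Lambda_d=1$, every linear scheme has worst-case risk at least $r^2\min\{1/8,\ d^2/(49n^2)\}$. So, within LIN, the dimension factor in the accelerated rate of [9] is necessary at every horizon $n\ge d$.

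Together, these results give the characterization.

**Theorem 4.** *Under Assumption 1, for $\mathcal A\in\{\mathrm{SGD,SHB,NAG,QHM}\}$,*
$$c\Big(N_{\mathcal A}+\frac{\sigma^2k}{\varepsilon}\Big)\le n_{\mathcal A}\le Cc_0\Big(N_{\mathcal A}\ln\kappa+\frac{\sigma^2k}{\varepsilon}\Big),$$
*and*
$$c\Big(\frac{N_{\rm LIN}}{\ln\kappa}+\frac{\sigma^2k}{\varepsilon}\Big)\le n_{\rm LIN}\le Cc_0\Big(N_{\rm LIN}\ln^2\kappa+\frac{\sigma^2k}{\varepsilon}\Big).$$

## 5 GUIDELINES FOR FINE-TUNING

### 5.1 Choose the scheme by the task distance

**Corollary 5.1.** *Let $\Lambda_i=i^{-a}$ with $a>1$, so that $\kappa=r^2/\varepsilon$, and let $d\ge\kappa^{1/a}$. Up to powers of $\ln\kappa$ and constants depending on $a$,*
$$n_{\mathcal A}\asymp\kappa^{e_{\mathcal A}}+\frac{\sigma^2}{\varepsilon}\kappa^{1/a}.$$
*Up to the same factors, $\mathcal A$ attains the bound of Lemma 1 exactly when $r^2\lesssim\varepsilon(1+\sigma^2/\varepsilon)^{m_{\mathcal A}}$. The exponents are as follows.*

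| $\mathcal A$ | $e_{\mathcal A}$ | $m_{\mathcal A}$ |
|---|---|---|
| SGD, SHB | $1$ | $\frac{a}{a-1}$ |
| NAG | $\frac{a+1}{2a}$ | $\frac{2a}{a-1}$ |
| QHM | $\frac{a}{2a-1}$ | $\frac{a(2a-1)}{(a-1)^2}$ |
| LIN | $\max\{\frac12,\frac1a\}$ | $\frac{2a}{a-2}$ if $a>2$; no restriction on $r$ if $a\le2$ |

The four values of $e_{\mathcal A}$ are strictly decreasing for every $a>1$. For close tasks, SGD is already optimal up to logarithms. As the distance grows, one needs NAG, then QHM, then several buffers. For $a\le2$, one pass of scheme (4) is minimax optimal among all estimators, up to logarithms, at every distance and noise level.

### 5.2 Raise the ratio $\alpha/b$ with the task distance

By (5), $\alpha/b$ must be at least of order $r^2/(\varepsilon n)$. The tunings of Theorem 1 have $\alpha/b\asymp r^2\ln\kappa/(\varepsilon n)$. This agrees with the observation of [3] on effective learning rates. The benefit of momentum is that it keeps the iteration stable at this ratio when SGD would diverge.

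### 5.3 Send both $\beta$ and $\nu$ to one

By (5), the gain of QHM over the cost $N_{\rm SGD}$ is at most of order $1/(1-\nu\beta)$. The fixed choices $\nu=0.5$ of [1] and $\nu=0.7$ of [2] therefore gain at most a constant factor in this model. By Theorem 2, so does $\nu=1$. In the setting of Corollary 5.1, the optimal QHM exponent is attained with
$$\alpha\asymp\kappa^{\frac{a-1}{2a-1}},\qquad 1-\nu\asymp\kappa^{-\frac{a-1}{2a-1}},\qquad 1-\beta\asymp\kappa^{-\frac{a}{2a-1}} .$$

## 6 RELATED WORK

### 6.1 Convergence analysis for stochastic momentum

Gitman et al. [5] analyze the stability and stationary covariance of QHM under additive noise. The momentum-dependent term in the bound of [1] is, up to normalization, the second-order Taylor coefficient in $\alpha$ of our formula (15).

Jain et al. [6] obtained acceleration for streaming least squares, and Varre and Flammarion [9] treated the case without strong convexity. That SHB and NAG can fail to improve on SGD at small batch sizes is known [7, 8, 18]. Morwani et al. [15] study the trade-off between compute and serial time for stochastic momentum. Wang et al. [16] find that heavy ball enlarges the critical batch size, while Nesterov momentum improves data efficiency. We do not claim the qualitative difference between SHB and NAG as new. Our contribution there is the two-sided characterization for general spectra and its extension to all of QHM.

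The closest work concerns power-law spectra. Yarotsky and Velikanov [12] argue heuristically that a scheduled one-buffer method multiplies the SGD exponent by $2-1/a$. Ferbach et al. [13] derive improved scaling laws for related methods. Yarotsky [14] proves acceleration by factors approaching $\min\{2,a,2/(\varsigma+1/a)\}$, where $\varsigma$ is the source exponent. A bounded task distance corresponds to $\varsigma=1$, where this factor is $2a/(a+1)$.

The use of a nearly quadratic transfer function, approximated with several buffers, comes from [14]. Several momentum time scales also appear in [17]. We combine this idea with the distance penalty to reach $\min\{2,a\}$, treat general spectra, and prove a matching lower bound.

Renewal equations for the risk are standard [12, 18]. Polynomial lower bounds for methods with data-independent coefficients are developed in [19]. The sum of square roots of eigenvalues also appears in zeroth-order optimization [20].

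### 6.2 Generalization analysis for fine-tuning

Wu et al. [21] analyze pretraining and fine-tuning by SGD under covariate shift. Buna et al. [22] study the division of compute between the two phases. Li et al. [10] and Zhang et al. [11] give spectrum-dependent risk bounds for accelerated SGD and identify problems on which it helps. To our knowledge, these works do not determine the limit of all linear momentum schemes.

## 7 CONCLUSIONS

We have characterized, up to logarithms, the sample complexity of fine-tuning with the common forms of momentum and with all linear momentum schemes. The ordering of SHB, NAG and QHM suggested in [1] becomes a polynomial separation once the tasks are far enough apart. It ends at a square-root law that no choice of memory or schedule can beat by more than logarithms.

The results concern one pass over Gaussian linear data, and they are worst-case over a spectral envelope. Theorem 2 assumes convergent constant hyperparameters, while Theorem 3 does not. Preconditioned or adaptive methods, repeated passes and nonlinear feature learning are not covered. We report no experiments.

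## 8 APPENDIX

### 8.1 Dynamics with Constant Hyperparameters

Both (1) and (4) have the form $\theta_t-\theta_S=-\sum_{l<t}w_{t-l}\hat g_l$. Define $\Psi$, $a_t(\mu)$ and $p_t(\mu)$ by
$$\frac1{\Psi(z)}=\sum_{t\ge1}w_tz^{-t},\qquad \frac1{\Psi(z)+\mu}=\sum_{t\ge1}a_t(\mu)z^{-t},\qquad p_t(\mu)=1-\mu\sum_{l=1}^ta_l(\mu).$$
Let $\theta_\varphi$ minimize the penalized population loss, with $\theta_\varphi=\theta^*$ if $\varphi=0$. Then
$$\hat g_t=(H+\varphi I)(\theta_t-\theta_\varphi)+\xi_t,$$
where the $\xi_t$ are martingale differences. Work in an eigenbasis of $H$ and put $\mu_i=h_i+\varphi$. Solving the convolution equation gives
$$(\theta_t-\theta_\varphi)_i=p_t(\mu_i)(\theta_S-\theta_\varphi)_i-\sum_{l<t}a_{t-l}(\mu_i)\,\xi_{l,i}.\tag{6}$$

With $\Delta=\theta_t-\theta^*$, the Gaussian fourth-moment formula shows that $\xi_t$ has conditional covariance
$$\frac1b\big[(\|\Delta\|_H^2+\sigma^2)H+H\Delta\Delta^TH\big].$$
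Writing $R_t=\mathbb E\|\theta_t-\theta^*\|_H^2$, we obtain
$$\frac{h_iR_t}{b}\le\mathbb E\xi_{t,i}^2\le\frac{h_i(2R_t+\sigma^2)}{b}.\tag{7}$$

### 8.2 Proof of Theorem 1

We first bound the response of one eigendirection and then control the feedback among directions. For scheme (4),
$$\Psi(z)=(z-1)\Gamma(z),\qquad \Gamma(z)=\lambda\tau\Big(1+\frac1J\sum_j\rho_j\frac{z-1}{z-1+\gamma_j}\Big).\tag{8}$$
Put $X=1+\kappa$ and
$$f(s)=1+\frac1J\sum_j\Big(1-\frac{\gamma_j}2\Big)\frac{\rho_js}{2\rho_j^2+s},\qquad \psi(s)=\frac{s}{f(s)} .$$
The function $\psi$ is increasing, and $\sqrt s/2\le\psi(s)\le s$ for $s\ge1$.

**Lemma 2.** *Suppose $X\le\tau^2$ and $\psi(X)\le5\tau/3$. Let $q=1-1/(150\tau)$. For $\mu=\lambda s$ with $1\le s\le X$,*
$$\mu^2\sum_tq^{-2t}a_t(\mu)^2\le\frac{C\psi(s)}\tau,\qquad \sum_tp_t(\mu)^2\le C\tau,\qquad p_t(\mu)^2\le C\kappa q^{2t}.$$

*Proof.* **Step 1: the unit circle.** Let $z=e^{i\omega}$ and $u=|z-1|^2$. Put $Q=\Gamma+\mu/(z-1)$, so that $|\Psi+\mu|^2=u|Q|^2$. Direct calculation gives
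$$\operatorname{Re}Q=\lambda\tau\Big(1+\frac1J\sum_j\frac{\rho_j(1-\gamma_j/2)u}{\gamma_j^2+(1-\gamma_j)u}\Big)-\frac\mu2,$$
$$\operatorname{Im}Q=\sin\omega\Big(\frac{\lambda\tau^2}J\sum_j\frac{\gamma_j^2}{\gamma_j^2+(1-\gamma_j)u}-\frac\mu u\Big).$$
Split the circle at $u_0=s/(2\tau^2)\le1/2$.

On the low arc $u\le u_0$, the bracket in $\operatorname{Im}Q$ is at most $-\mu/(2u)$. Since $\sin^2\omega=u(1-u/4)$,
$$|\Psi+\mu|\ge\mu/3\qquad(u\le u_0).\tag{9}$$
This also holds at $z=1$. The low arc has normalized length at most $\sqrt s/\tau$.

On the high arc, $\operatorname{Re}\Gamma\ge\lambda\tau f(s)$, because $\operatorname{Re}\Gamma$ increases with $u$. The hypothesis gives $\mu\le\frac53\lambda\tau f(s)$. Hence
$$\operatorname{Re}Q\ge\frac{\lambda\tau f(s)}6,\qquad |\Psi+\mu|\ge\frac{\lambda\tau\sqrt u}6\qquad(u>u_0).\tag{10}$$

**Step 2: no zeros in $|z|\ge q$.** For $|z|\ge1$ and $z\ne1$, we have $\operatorname{Re}\Gamma\ge\lambda\tau$ and $\operatorname{Re}\frac1{z-1}\ge-\frac12$. Together with $\Psi(1)=0$, this shows that $\Psi+\lambda$ has no zero in $|z|\ge1$.

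The polynomial $(\Psi+\mu)\prod_j(z-1+\gamma_j)$ has a leading coefficient independent of $\mu$. By (9) and (10), none of its roots meets the circle as $\mu$ increases from $\lambda$ to $\lambda X$. All its roots therefore stay inside.

Now let $z$ be on the circle and $z'$ on the segment from $qz$ to $z$. Since $\gamma_j\ge1/\tau$, we have $|z'-1+\gamma_j|\ge\gamma_j/2$. Differentiating (8) gives
$$|\Psi'(z')|\le\lambda\tau(1+6\tau|z'-1|)\le\lambda\tau(4+6\tau\sqrt u).$$
Using (9) on the low arc, and (10) with $\tau\sqrt u\ge1/\sqrt2$ on the high arc,
$$|\Psi(z')-\Psi(z)|\le\frac{\lambda(4+6\tau\sqrt u)}{150}\le\frac12|\Psi(z)+\mu|.$$
So there is no zero in $|z|\ge q$. Let $\langle\cdot\rangle$ denote the mean over the unit circle. Parseval's identity yields
$$\sum_tq^{-2t}a_t^2\le4\big\langle|\Psi+\mu|^{-2}\big\rangle.\tag{11}$$

**Step 3: an energy identity.** The function
$$P(z)=\sum_{t\ge0}p_tz^{-t}=\frac{z\Gamma}{\Psi+\mu}=\frac z{z-1}\Big(1-\frac\mu{\Psi+\mu}\Big)$$
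has mean $p_0=1$. On the circle, $(z-1)^2=-uz$, so $P=\frac z{z-1}+\frac\mu{uQ}$. Since $\operatorname{Re}\frac z{z-1}=\frac12$, taking real parts gives
$$\Big\langle\frac{\operatorname{Re}Q}{|\Psi+\mu|^2}\Big\rangle=\frac1{2\mu}.$$
On the low arc, $\operatorname{Re}Q\ge-\mu/2$, so by (9) that arc contributes at least $-9/(2\mu)$. The high arc thus contributes at most $5/\mu$. With (9) and (10),
$$\mu^2\big\langle|\Psi+\mu|^{-2}\big\rangle\le\frac{9\sqrt s}\tau+\frac{30\psi(s)}\tau\le\frac{48\psi(s)}\tau.\tag{12}$$
Together with (11), this is the first claim.

**Step 4: the bounds on $p_t$.** On the low arc, $|\Gamma|\le\lambda\tau(1+\tau\sqrt u)\le2\lambda\tau\sqrt s$. Hence $|P|\le6\tau/\sqrt s$, and this arc contributes at most $36\tau$ to $\langle|P|^2\rangle$.

On the high arc, $|P|^2\le\frac2u(1+\mu^2|\Psi+\mu|^{-2})$. By (12), this arc contributes at most $C/\sqrt{u_0}+C\psi(s)/(\tau u_0)\le C\tau$. This proves the second claim.

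Finally, $\Psi(1)=0$ gives $p_t=\mu\sum_{l>t}a_l$. Cauchy–Schwarz and the first claim give $p_t^2\le C\psi(s)q^{2t}\le C\kappa q^{2t}$. ∎

**Lemma 3.** *Under the hypotheses of Lemma 2, scheme (4) with a suitable batch size and tail averaging reaches accuracy $\varepsilon$ in $\Theta(\tau\ln\kappa)$ steps. Its risk is bounded over time, and it uses*
$$n\le C\Big[\Big(\tau+D+\sum_{i\le k}\psi(1+\kappa_i)\Big)\ln\kappa+\frac{\sigma^2D}\varepsilon\Big]$$
*examples.*

*Proof.* Let
$$M=\sum_i\min\{1,\kappa_i\}^2\psi(1+\kappa_i)\le\sum_{i\le k}\psi(1+\kappa_i)+9D.$$
For a large absolute constant $C_1$, take
$$T=\lceil C_1\tau\ln\kappa\rceil,\qquad b=\Big\lceil C_1\max\Big\{\frac M\tau,\ \frac{D(1+\sigma^2/\varepsilon)}T\Big\}\Big\rceil.$$
Run $2T$ steps and output $\bar\theta=\frac1T\sum_{t=T+1}^{2T}\theta_t$. Then $n=2bT$ obeys the stated bound.

Since $\varphi=\lambda$, we have
$$\|\theta_\varphi-\theta^*\|_H^2\le r^2\max_{h\ge0}\frac{h\lambda^2}{(h+\lambda)^2}=\frac\varepsilon4,\qquad \|\theta_S-\theta_\varphi\|_H^2\le\kappa\varepsilon.$$
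Let $B_t=\mathbb E\|\theta_t-\theta_\varphi\|_H^2$, so that $2R_t+\sigma^2\le\sigma^2+\varepsilon+4B_t$. Put $U_t=\frac1b\sum_ih_i^2a_t(\mu_i)^2$. By (6), (7) and Lemma 2,
$$B_t\le C_2\kappa^2\varepsilon q^{2t}+\sum_{l<t}U_{t-l}(\sigma^2+\varepsilon+4B_l).$$
Since $h_i/\mu_i\le\min\{1,\kappa_i\}$ and $\psi$ is increasing, Lemma 2 also gives
$$\sum_tq^{-2t}U_t\le\frac{CM}{b\tau}\le\frac18.$$
Induction on $t$ now shows $B_t\le(\sigma^2+\varepsilon)/4+2C_2\kappa^2\varepsilon q^{2t}$. So the risk is bounded, and
$$2R_t+\sigma^2\le2(\sigma^2+\varepsilon)+C\kappa^2\varepsilon q^{2t}.\tag{13}$$

In $\bar\theta$, the coefficient of $-\xi_{l,i}$ is $c_{l,i}/(\mu_iT)$, where
$$c_{l,i}=p_{(T-l)_+}(\mu_i)-p_{2T-l}(\mu_i).$$
Lemma 2 and $T\ge\tau$ give $\sum_{l<2T}c_{l,i}^2\le CT$ and $c_{l,i}^2q^{2l}\le C\kappa q^{2T}$. Combining these with (6), (7) and (13),
$$\mathbb E\|\bar\theta-\theta_\varphi\|_H^2\le C\kappa^2\varepsilon q^{2T}+\frac{CD}{bT}\big(\sigma^2+\varepsilon+\kappa^3\varepsilon q^{2T}\big).$$
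Here $q^{2T}\le\kappa^{-C_1/75}$ and $\kappa\ge8$, so the right side is at most $\varepsilon/4$ when $C_1$ is large. The triangle inequality gives $\mathbb E\|\bar\theta-\theta^*\|_H^2\le\varepsilon$. ∎

*Proof of Theorem 1.* For $J=1$ we have $f(s)\ge1+\frac16\min\{s/\rho_1,\rho_1\}$, and hence
$$\psi(s)\le6\big(s/\rho_1+\min\{s,\rho_1\}\big).$$
Apply Lemma 3 with the following choices.

- **SGD and SHB.** Take $J=0$ and $\tau=X$. Then $\psi(s)=s$. SHB contains this scheme at $\beta=0$.

- **QHM.** Take $J=1$, let $\rho_1$ attain the minimum in (3), and set $\tau=6(X/\rho_1+\rho_1)$. The hypotheses of Lemma 2 hold. Both $\tau$ and $\sum_{i\le k}\psi(1+\kappa_i)$ are at most $CN_{\rm QHM}$.

- **NAG.** Take $J=1$, $\rho_1=2\sqrt X$, $\beta=\sqrt{\rho_1/(1+\rho_1)}\ge0.9$ and $\tau=(1+\beta)\rho_1$. Then
$$\tau f(X)\ge\frac{(\beta+1/2)X}{2+X/\rho_1^2}\ge\frac35X,$$
so the hypotheses hold. Also $\tau\le C\sqrt\kappa$, and $\psi(1+\kappa_i)\le C\min\{\kappa_i,\sqrt\kappa\}$ for $i\le k$.

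- **LIN.** Take $J=\lceil\log_4X\rceil$, $\rho_j=2^j$ and $\tau=18J\sqrt X$. For each $s\in[1,X]$, some $\rho_j$ lies in $[\sqrt s,2\sqrt s]$. That term alone gives $f(s)\ge\sqrt s/(18J)$. Hence $\psi(s)\le18J\sqrt s$, and the hypotheses hold. ∎

### 8.3 Proof of Theorem 2

Accuracy forces large steps, while bounded risk limits how much noise those steps may amplify. Fix a convergent tuning that reaches accuracy $\varepsilon$ in $T$ steps. Put $\chi=\alpha(1-\beta)$ and $\zeta=\alpha(1-\nu)\beta$. For QHM,
$$w_t=\alpha(1-\nu\beta^t)\le\min\{\alpha,\ \zeta+\chi t\},\qquad \frac1{\Psi(z)}=\frac{(\chi+\zeta)z-\zeta}{(z-1)(z-\beta)}.\tag{14}$$

**Step 1: bounded risk.** Take $H=\operatorname{diag}(\Lambda)$ and any $\theta^*\ne\theta_S$ in the task class. With $U_t$ as above, (6) and (7) give $R_t\ge\sum_{l<t}U_{t-l}R_l$.

For $0<y<1$, the series $\hat R=\sum_tR_ty^t$ is finite and satisfies $\hat R\ge R_0+\hat R\sum_tU_ty^t$. Since $R_0>0$, letting $y\uparrow1$ gives $\sum_tU_t\le1$. Write $G(\mu)=\mu^2\sum_ta_t(\mu)^2$. For $i\le k$ we have $\Lambda_i/\mu_i\ge2/3$, so
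$$n=bT\ge\frac49\sum_{i\le k}T\,G(\mu_i).$$

**Step 2: the exact noise gain.** Fix $\mu=\mu_i$. The denominator of $1/(\Psi+\mu)$ is
$$z^2+A_1z+A_2,\qquad A_1=\mu(\chi+\zeta)-1-\beta,\quad A_2=\beta-\mu\zeta.$$
Since $\chi>0$, the only root that the numerator can cancel is $\beta$. Square summability of $a_t$ thus puts both roots inside the unit circle. In particular $1-A_1+A_2>0$, which says
$$\mu(\chi+2\zeta)<2(1+\beta)<4.$$

By the standard variance formula for a second-order recursion, the squared coefficients of a stable filter $(b_1z+b_2)/(z^2+A_1z+A_2)$ sum to
$$\frac1{2(1-A_2)}\Big[\frac{(b_1+b_2)^2}{1+A_1+A_2}+\frac{(b_1-b_2)^2}{1-A_1+A_2}\Big].$$
Consequently,
$$G(\mu)=\frac1{2(1-\beta+\mu\zeta)}\Big[\chi\mu+\frac{\mu^2(\chi+2\zeta)^2}{2(1+\beta)-\mu(\chi+2\zeta)}\Big]\ge\frac{\chi\mu+\zeta^2\mu^2}{2(1-\beta+\mu\zeta)}.\tag{15}$$
Using $\chi\ge(1-\beta)\zeta$ and $\mu\zeta<2$, we obtain
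$$G(\mu)\ge\max\Big\{\frac{\zeta\mu}2,\ \frac{\chi\mu}6,\ \frac14\min\Big\{\alpha\mu,\frac\chi\zeta\Big\}\Big\},\tag{16}$$
where $\chi/0=\infty$.

**Step 3: accuracy.** Take the task with the single nonzero eigenvalue $4\lambda$ and a shift of length $r$ in that direction. The mean displacement $m_t$ from $\theta_S$ satisfies
$$m_t=-\sum_{l<t}w_{t-l}\big[(4\lambda+\varphi)m_l-4\lambda r\big].$$
If $\lambda\sum_{t\le T}w_t<1/16$, induction gives $|m_t|<r/2$ for all $t\le T$. Every convex combination of the iterates then has risk above $4\lambda(r/2)^2=\varepsilon$, a contradiction. By (14),
$$\alpha\lambda T\ge\frac1{16},\qquad \zeta\lambda T+\chi\lambda T^2\ge\frac1{16}.\tag{17}$$

**Step 4: conclusion.** Recall that $\mu_i\ge\kappa_i\lambda$. The first inequality of (17) is the first claim of (5). By (16),
$$G(\mu)\ge\frac{(\chi+\zeta)\mu}8=\frac{\alpha(1-\nu\beta)\mu}8.$$
With Step 1 and (17), this gives the second claim of (5). The remaining bounds follow from (16), (17) and Step 1 in three cases.

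- **SGD and SHB.** The SGD iterates do not depend on $\beta$, so we may take $\beta=0$. In both cases $\zeta=0$, and $TG(\mu_i)\ge\kappa_i/64$.

- **NAG.** Here $\zeta=\beta\chi\le\chi$. Then (17) gives $\chi\lambda T^2\ge1/32$, and $\chi\Lambda_1<4$ gives $T^2\ge\kappa/128$. Hence
$$TG(\mu_i)\ge\tfrac14\min\{\kappa_i/16,\ T\}\ge c\min\{\kappa_i,\sqrt\kappa\}.$$

- **QHM.** Let $\rho=1/(\zeta\lambda T)\in(0,\infty]$. If $\rho\le32$, then $TG(\mu_i)\ge\kappa_i/64$. Otherwise $\chi\lambda T^2\ge1/32$, so $T\chi/\zeta\ge\rho/32$ and
$$TG(\mu_i)\ge\max\Big\{\frac{\kappa_i}{2\rho},\ \frac{\min\{\kappa_i,\rho\}}{128}\Big\}.$$
If $32<\rho\le\kappa$, summing gives $n\ge cN_{\rm QHM}$. In the other cases it gives $n\ge cN_{\rm SGD}$. This suffices, since taking $\rho=1$ in (3) shows $N_{\rm QHM}\le2N_{\rm SGD}$. ∎

### 8.4 Proof of Theorem 3

Fix a linear scheme that reaches accuracy $\varepsilon$. Label noise adds to $\theta_n$ a term with mean zero given the features. Removing it cannot increase the risk, so we may assume the labels are noiseless.

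**Step 1: the polynomial of the scheme.** Put $\Delta_t=\theta_t-\theta^*$ and $X_l=x_lx_l^T$. Unrolling (2) gives
$$\Delta_n=\sum_{A\subseteq\{0,\dots,n-1\}}c_AX_A\Delta_0,\qquad c_\emptyset=1.$$
Here $X_A$ is the product of the $X_l$, $l\in A$, with later indices on the left. The scalars $c_A$ depend only on the scheme. Define $p(z)=\sum_Ac_Az^{|A|}$. By independence, $\mathbb E\Delta_n=p(H)\Delta_0$. Applying the accuracy guarantee to tasks of rank one gives
$$p(0)=1,\qquad h\,p(h)^2\le\lambda\quad(0\le h\le\Lambda_1).\tag{18}$$

**Step 2: growth in the complex plane.** Fix $j\le k$ and let $\ell=\Lambda_j$. Take $H=\ell I$ on a $j$-dimensional subspace and zero elsewhere. Let $\Delta_0$ lie in that subspace with norm $r$, and work within the subspace.

Write $X_l=\ell I+Y_l$. Expanding the products gives scalars $d_A$ such that
$$\Delta_n=\sum_Ad_AY_A\Delta_0,\qquad p(z)=\sum_Ad_A(z-\ell)^{|A|}.$$
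The $Y_l$ are independent and symmetric, with $\mathbb EY_l=0$ and $\mathbb EY_l^2=(j+1)\ell^2I$.

If $A\ne B$, some $Y_l$ occurs exactly once in $\langle Y_A\Delta_0,Y_B\Delta_0\rangle$, so this inner product has mean zero. For $A=B$, integrate the factors one at a time, starting with the latest. The result is
$$\varepsilon\ge\ell\,\mathbb E\|\Delta_n\|^2=\ell r^2\sum_Ad_A^2\big((j+1)\ell^2\big)^{|A|}.$$
By Cauchy–Schwarz, for every complex $z$,
$$|p(z)|^2\le\frac\lambda\ell\sum_A\Big(\frac{|z-\ell|^2}{(j+1)\ell^2}\Big)^{|A|}=\frac\lambda\ell\Big(1+\frac{|z-\ell|^2}{(j+1)\ell^2}\Big)^n.\tag{19}$$

**Step 3: the derivative at the origin.** Let $F(z)=\sqrt{\kappa_j}\,z\,p(\ell z^2)$. By (18) and (19),
$$F'(0)=\sqrt{\kappa_j},\qquad |F|\le1\ \text{ on }[-1,1],\qquad |F|\le e^{2n/j}\ \text{ on }|z|\le1.$$
On the upper half-disc, the bounded harmonic function $\frac2\pi\arg\frac{1+z}{1-z}$ equals $0$ on the diameter and $1$ on the arc. It is at most $\frac4\pi\arctan|z|\le\frac4\pi|z|$. The maximum principle for the subharmonic function $\ln|F|$, applied in both half-discs, gives
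$$\ln|F(z)|\le\frac{8n|z|}{\pi j}\qquad(|z|\le1).$$
Cauchy's estimate on the circle of radius $\min\{1,\pi j/(8n)\}$ now yields
$$\sqrt{\kappa_j}\le e\max\Big\{1,\frac{8n}{\pi j}\Big\}.$$
Since $\sqrt{\kappa_j}\ge\sqrt8>e$ and $8e/\pi<7$, we conclude that $n\ge j\sqrt{\kappa_j}/7$.

**Step 4: summing over scales.** Group the indices $i\le k$ by the interval $[8\cdot4^l,\ 8\cdot4^{l+1})$ that contains $\kappa_i$. There are at most $\ln\kappa$ nonempty groups. A group whose largest index is $j$ contributes at most $2j\sqrt{\kappa_j}$ to $N_{\rm LIN}$. This proves the second inequality. ∎

### 8.5 Proofs of Lemma 1, Theorem 4 and Corollary 5.1

*Proof of Lemma 1.* Both arguments are standard. Take $H=8\lambda I$ on a $k$-dimensional subspace and zero elsewhere.

First let $\theta^*-\theta_S$ be uniform on the sphere of radius $r$ in that subspace. Its component orthogonal to the observed features is symmetric given the data, and has mean squared norm at least $r^2(1-n/k)$. Hence $\varepsilon\ge8\varepsilon(1-n/k)$, so $n\ge7k/8$.

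If $\sigma>0$, we also use Assouad's method. Let $\theta^*-\theta_S$ be uniform on $\{\pm r/\sqrt k\}^k$. Changing one sign changes the law of the sample by KL divergence $16n\varepsilon/(k\sigma^2)$. By Pinsker's inequality, the total variation distance is at most $V=\sqrt{8n\varepsilon/(k\sigma^2)}$.

Each sign is therefore estimated wrongly with probability at least $(1-V)/2$, and the risk is at least $4\varepsilon(1-V)$. Thus $V\ge3/4$, which gives $n\ge k\sigma^2/(16\varepsilon)$. The two bounds together prove the lemma. ∎

*Proof of Theorem 4.* The lower bounds combine Lemma 1 with Theorems 2 and 3. The upper bounds follow from Theorem 1, because $k\le D\le c_0k$ and every sum in (3) is at least $k$. ∎

*Proof of Corollary 5.1.* Here $\kappa_i=\kappa i^{-a}$. With constants depending on $a$,
$$k\asymp D\asymp\kappa^{1/a},\qquad \sum_{i\le k}\kappa_i\asymp\kappa,\qquad \sum_{i\le k}\min\{\kappa_i,\rho\}\asymp\kappa^{1/a}\rho^{1-1/a}\quad(1\le\rho\le\kappa).$$
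Taking $\rho=\sqrt\kappa$ gives $N_{\rm NAG}\asymp\kappa^{(a+1)/(2a)}$. Minimizing $\kappa/\rho+\kappa^{1/a}\rho^{1-1/a}$ gives $\rho\asymp\kappa^{(a-1)/(2a-1)}$ and $N_{\rm QHM}\asymp\kappa^{a/(2a-1)}$.

The sum $N_{\rm LIN}=\sqrt\kappa\sum_{i\le k}i^{-a/2}$ is of order $\kappa^{\max\{1/2,1/a\}}$, with an extra factor $\ln\kappa$ at $a=2$. Theorem 4 now gives the sample complexities.

They match Lemma 1 exactly when $\kappa^{e_{\mathcal A}-1/a}\lesssim1+\sigma^2/\varepsilon$, up to logarithms. This gives $m_{\mathcal A}=1/(e_{\mathcal A}-1/a)$, with no restriction when $e_{\mathcal A}=1/a$. The hyperparameters of Section 5.3 follow from this choice of $\rho$, Remark 3.1 and the choice of $\tau$ in the proof of Theorem 1. ∎
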